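# In-Context Learning with Long Contexts: Depth Does Not Narrow the Attention Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior-fitted transformer receives a training set of size $n$ as its context. Can one such network be a consistent estimator as $n$ grows, and at what rate? We answer this for networks of any fixed depth and width whose attention logits are multiplied by a factor $\beta=n^{o(1)}$. Under the usual mask, which hides the query from the examples, the best achievable loss on $s$-Hölder tasks, $0<s\le1$, is $\beta^{-s+o(1)}$ as $\beta\to\infty$. One softmax unit attains this rate, and no fixed number of layers or heads improves the exponent. In particular, the common choice $\beta=\log n$ gives loss $(\log n)^{-1+o(1)}$ on Lipschitz tasks. The mask is responsible: without it, the optimal loss at depth $L\ge2$ and $\beta\ge\log n$ is $\Theta(\beta^{-2sL})$.

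## 1 Introduction

Prior-fitted networks such as TabPFN (Müller et al., 2022; Hollmann et al., 2023) use in-context learning (ICL) as a statistical method. The weights are trained once, and each new data set is processed in a forward pass. One would like the error to vanish as the data set grows. Nagler (2023) showed that the variance of a one-layer transformer does vanish, but that removing the bias requires a localization around the query that this architecture does not ensure. His analysis leaves open how well a deep network can localize on its own.

Collins et al. (2024) explain localization for a single softmax unit. They view it as a Nadaraya–Watson estimator whose *attention window* has radius $\beta^{-1/2}$, where $\beta$ is the scale of the logits. They bound its bias and variance through this window, and find that the best $\beta$ grows polynomially with $n$. Long-context methods typically use a much smaller scale, of order $\log n$ (Chiang and Cholak, 2022; Nakanishi, 2025). Depth might make up the difference, since every layer can amplify small distances by another factor $\beta$.

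> *How fast can a transformer of fixed size learn from a growing context?*

We show that the window of Collins et al. governs every head of every layer.

> **Main Claim:** If the examples cannot see the query and $\beta=n^{o(1)}$, a deep transformer resolves the target function no more finely than one softmax unit, up to a factor $\beta^{o(1)}$.

**Outline.** We prove two results.

**(1) With the mask, the exponent does not depend on depth – Section 3.** We give one task distribution on which every masked network has loss at least $\beta^{-s-o(1)}$, however it is pretrained (Theorem 3.2). The difficulty is that keys in deep layers depend on the entire context and can be very steep. Using o-minimal geometry, we find a region where all of them are nearly polynomial along one coordinate. There, no head can detect an oscillation much finer than $\beta^{-1/2}$.

**(2) Without the mask, the exponent is proportional to depth – Section 4.** If the examples may attend to the query, then $L\ge2$ layers achieve a window of radius $\beta^{-L}$, and this is optimal (Theorem 4.1).

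**Tightness of results.** The lower bounds allow the weights to be chosen anew, from a bounded set, for each $n$ and $\beta$. Each matching upper bound uses one set of weights for all $n$ and $\beta$, and holds for every covariate distribution.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2([0,1]^d)$, and $PF=\int F\,dP$. Constants $c,C>0$ may depend on $d$, $s$, the architecture and the bound on its weights. Constants $K$ may also depend on auxiliary exponents. None depends on $n$, $\beta$ or the particular weights.

### 1.1 Additional Related Work

Transformers attain minimax nonparametric rates in context when the network grows with $n$ (Kim et al., 2024; Shen et al., 2025), and $O(\log n)$ parameters suffice (Ching et al., 2026). We hold the architecture fixed.

For constant $\beta$, attention weights disperse as $n$ grows (Veličković et al., 2025), and attention acts continuously on the empirical measure of the context (Vuckovic et al., 2020; Castin et al., 2024; Furuya et al., 2025). Continuity estimates of this kind suffice to prove inconsistency at constant $\beta$, and we use one in Theorem 4.1(i). The exponent they give deteriorates with depth. Chen et al. (2025) identify $\log n$ as the critical scale for token collapse in a simplified model. To our knowledge, the optimal statistical rate of a deep network of fixed size was not known.

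## 2 Preliminaries

**Regression tasks.** Fix $d\ge1$ and $s\in(0,1]$. A task is a law $P$ of $(X,Y)\in[0,1]^d\times[-1,1]$ whose regression function $f(x)=\mathbb E[Y\mid X=x]$ satisfies $|f(x)-f(x')|\le|x-x'|^s$. Let $\mathcal P_s$ be the set of tasks. A predictor $T$ receives $n$ independent examples $D_n$ and an independent query $X$. Its loss is
$$\mathcal L_n(T,P)=\mathbb E\,\big(T(D_n,X)-f(X)\big)^2 .$$

**Tokenization.** There is one token $(X_i,Y_i)$ for each example and one token $(x,0)$ for the query. There may also be a fixed number of *registers*, such as a start token, with input $(0,0)$. A one-hot flag marks a token as an example, the query, or a particular register. As in prior-fitted networks, the examples carry no positional encoding.

**The network.** A *token-wise map* is a finite composition of affine maps, ReLUs on chosen coordinates, and fixed real-analytic maps. This covers residual connections, GELU and gated units, and layer normalization with a positive stabilizing constant. The coefficients of the affine maps are the weights $\theta$. We assume $|\theta|_\infty\le B$ for an arbitrary fixed $B\ge1$.

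A head consists of token-wise maps $q,k,v$. Given states $z_j$ and a scale $\beta\ge1$, it returns to token $i$ the vector
$$\frac{\sum_{j\in V(i)}e^{\beta\langle q(z_i),k(z_j)\rangle}\,v(z_j)}{\sum_{j\in V(i)}e^{\beta\langle q(z_i),k(z_j)\rangle}},\tag{ATTN}$$
where $V(i)$ is the set of tokens visible to $i$. A layer updates each state by a token-wise map of that state and the outputs of finitely many heads. After $L$ layers, the first coordinate of the query's state is the prediction $T_{\theta,\beta}$. The *architecture* is everything except $\theta$, $\beta$ and $n$.

**Masked and open networks.** In a *masked* network, every token sees all examples and registers, and the query is visible at most to itself. This is the arrangement in prior-fitted networks and in Collins et al. It allows the context to be processed once for all queries. In an *open* network, every token sees every token.

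## 3 Depth Does Not Narrow the Window of a Masked Network

The hard tasks have uniform covariates and binary labels. For $|g|\le1$, let $P_g$ be the law with $X$ uniform on $[0,1]^d$, $Y\in\{-1,1\}$ and $\mathbb E[Y\mid X]=g(X)$.

**Definition 3.1 (Ripple tasks).** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is even in its last coordinate, is supported in $[-\frac12,\frac12]^d$, and equals one on $[-\frac14,\frac14]^d$. Let $m=2^i$ and $\omega=2^j$ with $i,j\ge1$. Let $Q$ be one of the $m^d$ grid cubes of side $1/m$, with center $x_Q$. Put
$$g_{m,Q,\omega}(x)=a\,\chi(\xi)\sin(\omega\xi_d),\qquad \xi=2m(x-x_Q),\qquad a=c_*(m\omega)^{-s}.$$
The distribution $\Pi$ gives mass $\frac12$ to $P_0$. It divides the remaining mass among the tasks $P_{g_{m,Q,\omega}}$ in proportion to $i^{-2}j^{-2}m^{-d}$.

A ripple is bounded by $a$ and is $Cam\omega$-Lipschitz. These tasks therefore belong to $\mathcal P_s$ for a small enough $c_*=c_*(d)$. Also,
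$$\|g_{m,Q,\omega}\|^2\ge c\,a^2m^{-d}.\tag{1}$$

**Theorem 3.2.**

(i) *For every masked architecture, every $B$ and every $\gamma>0$, there are $c_\gamma,\kappa>0$ such that, for all $\beta\ge1$ and $n\ge(2\beta)^\kappa$,*
$$\inf_{|\theta|_\infty\le B}\ \mathbb E_{P\sim\Pi}\,\mathcal L_n(T_{\theta,\beta},P)\ \ge\ c_\gamma\,\beta^{-s-\gamma}.$$

(ii) *There is a masked network with one layer, one head and fixed weights such that, for all $n$ and $\beta\ge1$,*
$$\sup_{P\in\mathcal P_s}\mathcal L_n(T_{\theta,\beta},P)\le C\big(\beta^{-s}+\beta^{d/2}/n\big).$$

Part (i) is our main result and is proved in Appendix C. It applies even to a network pretrained with unlimited data on $\Pi$ at the evaluation length $n$. Part (ii) is the familiar bound for Gaussian kernel regression, proved in Appendix A for completeness.

**Corollary 3.3.** *Fix a masked architecture and a bounded sequence of weights $\theta_n$.*

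(a) *If $\beta_n$ is bounded, there is a task with uniform covariates and binary labels on which the loss does not tend to zero.*

(b) *If $\beta_n\to\infty$ and $\beta_n=n^{o(1)}$, the average loss under $\Pi$ is at least $\beta_n^{-s-o(1)}$. A single unit has worst-case loss $O(\beta_n^{-s})$.*

*Proof.* In both cases $n\ge(2\beta_n)^\kappa$ eventually, for every $\kappa$. Part (b) follows directly from the theorem. Losses are uniformly bounded by Lemma A.1, so (a) follows by dominated convergence. ∎

Logarithmic scaling thus restores consistency, but at the rate $(\log n)^{-s+o(1)}$. The minimax rate among all estimators is $n^{-2s/(2s+d)}$ (Györfi et al., 2002).

## 4 Depth Narrows the Window When Examples See the Query

An example that sees the query can compute its displacement from it. Each further layer can magnify that displacement by $\beta$.

**Theorem 4.1.**

(i) *Every network of depth $L$, open or masked, satisfies for all $n$ and $\beta\ge1$*
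$$\sup_{P\in\mathcal P_s}\mathcal L_n(T_{\theta,\beta},P)\ge c\,\beta^{-2sL}.$$

(ii) *For every $L\ge2$ there is an open network of depth $L$, with one register and fixed weights, such that for all $\beta\ge\max(1,\log n)$*
$$\sup_{P\in\mathcal P_s}\mathcal L_n(T_{\theta,\beta},P)\le C\big(\beta^{-2sL}+\beta^{dL}/n\big).$$

The proof is in Appendix D. The bounds match for $\log n\le\beta\le n^{1/((2s+d)L)}$. Up to a constant, the upper end of this range is the smallest scale at which depth $L$ reaches the minimax rate.

**Necessity of the mask.** On Lipschitz tasks with $\beta=\log n$, open networks of depth $L\ge2$ achieve loss of order $(\log n)^{-2L}$. Masked networks achieve only $(\log n)^{-1+o(1)}$. Hence Theorem 3.2(i) cannot follow from a sensitivity bound that ignores the mask.

## 5 Conclusion

At subpolynomial logit scales, the attention window of a single unit determines the rate exponent of masked transformers of every fixed depth. Depth improves the exponent once the query is available while the examples are processed.

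**Limitations and Future Work.** **1.** Theorem 3.2 leaves a factor $\beta^{o(1)}$, and its constants are not explicit. **2.** It requires $n\ge(2\beta)^\kappa$. For shorter contexts we prove only Theorem 4.1(i). **3.** It does not cover positional encodings, causal masking among the examples, or normalization without a stabilizing constant.

## Appendix A: Preliminaries

**Lemma A.1 (Stability).** *All states, query vectors, keys and values have norm at most $C$. If every input state of a layer moves by at most $\delta$, every output state moves by at most $C\beta\delta$. Both statements remain true when the sums in (ATTN) are integrals against a fixed finite positive measure.*

*Proof.* A head returns a convex combination of values. Token-wise maps are bounded and Lipschitz on bounded sets, uniformly in $\theta$. Boundedness follows by induction over layers.

For the second claim, interpolate linearly between the two sets of query vectors, keys and values. The derivative of the head output is
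$$\mathbb E\,\dot v+\beta\operatorname{Cov}\big(v,\langle\dot q,k\rangle+\langle q,\dot k\rangle\big),$$
with moments taken under the attention weights. Its norm is at most $C\beta\delta$. ∎

The next lemma uses the covering argument of Györfi et al. (2002, Chapter 5).

**Lemma A.2 (Loss of a window).** *Let $0<h\le1$ and $0\le\rho\le2/n$. Suppose a positive kernel $W$ satisfies*
$$c\,\mathbf 1\{|x'-x|\le h\}\le W(x',x)\le C\big(e^{-c|x'-x|/h}+1/n\big).$$
*Put $W_j=W(X_j,x)$. Then $T=\sum_jW_jY_j/(\rho+\sum_jW_j)$ has loss at most $C(h^{2s}+h^{-d}/n)$ on every task.*

*Proof.* Let $\pi(x)=P(|X-x|\le h)$. Let $N$ count the examples within distance $h$ of $x$, and let $N_{-j}$ be this count without example $j$. The binomial law gives
$$\mathbb E[(1+N_{-j})^{-1}\mid x]\le \frac1{n\pi(x)}.$$
Partition $[0,1]^d$ into equal cubes $Q$ of diameter between $ch$ and $h$. Each satisfies $\int_Q dP_X/\pi\le1$. Hence $\mathbb E(1+N)^{-1}\le Ch^{-d}/n$. This also bounds $\mathbb P(N=0)$, and the squared error is always at most 4.

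On $\{N\ge1\}$, removing $\rho$ changes $T$ by at most $C/n$. The weights $p_j=W_j/\sum_iW_i$ are at most $C/(1+N)$, so the conditional variance is at most $\sum_jp_j^2\le C/(1+N)$.

The squared conditional bias is at most $\sum_jp_j|X_j-x|^{2s}$. On $\{N\ge1\}$ we have $p_j\le CW_j/(1+N_{-j})$. The bias therefore contributes at most
$$C\iint\frac{W(x',x)|x'-x|^{2s}}{\pi(x)}\,dP_X(x)\,dP_X(x')\le C\sup_{x'}\sum_Q\sup_{x\in Q}W(x',x)|x'-x|^{2s}.$$
By the upper bound on $W$, this is at most $C(h^{2s}+h^{-d}/n)$. ∎

*Proof of Theorem 3.2(ii).* Let the query see only the examples. Use the query vector $(x,1)$, keys $(2X_j,-|X_j|^2)$ and values $Y_j$. The attention weights are proportional to $e^{-\beta|X_j-x|^2}$. Apply Lemma A.2 with $h=\beta^{-1/2}$ and $\rho=0$. ∎

## Appendix B: Tame Functions

We construct a class of functions that is closed under the operations of a transformer, including integration over the context.

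*Definable* means first-order definable from the ordered field $\mathbb R$, the exponential function, and restrictions of real-analytic functions to compact boxes. A *definable family* consists of the fibers of one definable set or function over finitely many real parameters. This structure is o-minimal (van den Dries and Miller, 1994). We use three standard consequences (van den Dries, 1998).

- **(O1)** Definable sets and functions are Borel.
- **(O2)** The members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals.
- **(O3)** For every $r$, a definable function of one variable is $C^r$ outside a finite set.

In Lemmas B.1–B.3, a *fixed family* is a definable family that depends only on the family and the integer $r$ in the hypothesis. The constants $K$ have the same dependence. The exponent $e_p\ge1$ depends **only on the dimension $p$**, and we enlarge it when necessary.

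### B.1 Decompositions

Part (a) below is quantitative cell decomposition, as in Basu (2010).

**Lemma B.1.** *Fix a definable family of subsets of $[0,1]^p$.*

(a) *Given $N$ members, there is a partition of $[0,1]^p$ into at most $KN^{e_p}$ sets from a fixed family, such that each given member is a union of parts.*

(b) *A member of measure $\rho>0$ contains an axis-parallel cube of side $\rho/K$.*

*Proof.* (a) We use induction on $p$; the case $p=0$ is trivial. Write points as $(x,u)$ with $u\in[0,1]$. For each given set, list in order the boundary points of its fiber over $x$, together with $0$ and $1$. By (O2), the list consists of a bounded number of definable functions of $x$, with repetitions allowed.

Consider the conditions on $x$ that compare two listed functions. Add the conditions stating that a set contains one of its own listed points, or the midpoint of two consecutive ones. Apply the inductive hypothesis to these $O(N^2)$ conditions. Over each resulting part, take the distinct graphs of the listed functions and the open regions between consecutive graphs.

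(b) Replace a set $S$ by $\{x:x+[0,t]\mathbf e_1\subset S\}$. By (O2), this loses measure at most $Kt$. The new sets form a definable family with the extra parameter $t$. Repeat in each coordinate direction. For $t$ a small multiple of $\rho$, some point $x$ survives, and then $x+[0,t]^p\subset S$. ∎

A *band* is a set $\{(x,u):x\in E,\ a(x)<u<b(x)\}$. Its nodes are $u_\nu(x)=a(x)+\frac{\nu}{r+1}(b(x)-a(x))$ for $1\le\nu\le r$. Let $\ell_1,\dots,\ell_r$ be the Lagrange polynomials for the points $\nu/(r+1)$. The derivative estimate in the next proof comes from the Yomdin–Gromov parametrization method; see Pila and Wilkie (2006).

**Lemma B.2.** *Fix $p,r\ge1$ and a definable family of functions $[0,1]^p\to[-1,1]$. Let $w_1,\dots,w_N$ be members and let $0<\delta\le\frac14$. There are at most $K(N/\delta)^{e_p}$ disjoint bands, with $E,a,b$ from fixed families, that cover all but length $2\delta^r$ of each fiber $\{x\}\times[0,1]$. On each band, for every $i$,*
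$$\Big|w_i(x,u)-\sum_{\nu=1}^r w_i(x,u_\nu(x))\,\ell_\nu\Big(\frac{u-a(x)}{b(x)-a(x)}\Big)\Big|\le K\delta^r.\tag{2}$$

*Proof.* By (O2) and (O3), each $w=w_i(x,\cdot)$ has a bounded list of breakpoints, definable in $x$ and the parameters, with the following property. Between consecutive breakpoints, $w$ is $C^{r+1}$ and each derivative of order at most $r+1$ has constant sign, possibly zero. We include $0$ and $1$ in the list.

On such an interval $|w^{(j)}|$ is monotone for $1\le j\le r$. Let $u$ be at distance $\rho$ from the nearer endpoint. Move a distance $\rho/2$ in the direction in which $|w^{(j)}|$ does not decrease. Then
$$\tfrac\rho2\,|w^{(j)}(u)|\le\big|w^{(j-1)}(u\pm\rho/2)-w^{(j-1)}(u)\big|.$$
Induction on $j$ gives $|w^{(r)}(u)|\le K\rho^{-r}$.

By Lemma B.1(a), partition the base so that the order of all breakpoints of all the $w_i$ is constant on each part. Next, divide $[\delta^r,1-\delta^r]$ into intervals, each no longer than $\delta$ times its distance to $\{0,1\}$. A geometric mesh does this with at most $K\delta^{-2}$ intervals. Copy the mesh affinely between each pair of consecutive distinct breakpoints.

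On every resulting band, $(b-a)^r|\partial_u^rw_i|\le K\delta^r$. The Lagrange remainder formula gives (2). ∎

**Lemma B.3.** *In the setting of Lemma B.2, put $M=K(N/\delta)^{e_p}$. There are at most $M$ disjoint sets from a fixed family that cover all but measure $M\delta^r$ of the cube. On each set, there are $r^p$ functions from a fixed family such that every $w_i$ is uniformly within $K\delta^r$ of their linear span.*

*Proof.* We use induction on $p$. For $p=0$, take the constant function. For $p\ge1$, take a band from Lemma B.2 and apply the inductive hypothesis to the $rN$ functions $\mathbf 1_E(x)w_i(x,u_\nu(x))$. Restrict the band to each resulting base set. Multiply the $r^{p-1}$ functions on that set by the $r$ Lagrange factors in (2). These factors are bounded, so the error remains at most $K\delta^r$. Summing the numbers of sets and the uncovered measures over all bands gives the claim. ∎

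### B.2 Closure Properties

From now on, functions are indexed by $(\beta,n,\theta)$, and we suppress the index.

**Definition B.4.** A uniformly bounded, measurable indexed function $u$ on $[0,1]^p$ is *tame* if the following holds for all $\eta,A>0$. There are a constant $K$ and a definable family of functions into $[-1,1]$ such that, at every index, $u$ is within $K\beta^{-A}$ in $L^1$ of a sum of at most $K\beta^\eta$ members of the family. A vector function is tame if its coordinates are.

Any constant bound can replace $[-1,1]$, by splitting summands. Coordinates and bounded indexed constants are tame. Permuting variables or adding unused ones preserves tameness.

**Lemma B.5.**

(a) *Let $u$ be a tame vector function. Let $\Psi$ be an indexed member of one definable family, and suppose it is $K\beta^b$-Lipschitz on a box containing the range of $u$, for a fixed $b\ge0$. If $\Psi\circ u$ is uniformly bounded, it is tame.*

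(b) *If $u(x,t)$ is tame, so is $\int_0^1u(x,t)\,dt$.*

(c) *If $u(x,x')$ is tame and $K\beta^b$-Lipschitz in $x'\in[0,1]^d$, then $\max_{x'}u(x,x')$ is tame.*

*Proof.* Given $\eta$ and $A$, put $\eta'=\eta/(2e_p)$ and $\delta=\beta^{-\eta'}/4$. Choose $r$ with $r\eta'\ge A+b+\eta$, taking $b=0$ in part (b). Approximate the coordinates of $u$ within $K\beta^{-A-b}$ in $L^1$, using $N\le K\beta^{\eta'}$ summands in total.

(a) Apply Lemma B.3 to these summands. It gives $M\le K\beta^\eta$ sets. On each, the vector of approximating sums is within $KN\delta^r$ of a member of one definable family, because the coefficients of the $r^p$ spanning functions can serve as parameters.

Project this member onto the box, apply $\Psi$, truncate at the bound on $\Psi\circ u$, and multiply by the indicator of the set. The resulting $M$ functions are bounded and belong to one definable family. Their sum differs from $\Psi\circ u$ in $L^1$ by at most
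$$K\beta^b(\beta^{-A-b}+N\delta^r)+KM\delta^r\le K\beta^{-A}.$$

(b) Apply Lemma B.2 to each summand $w$ separately, and integrate (2). Up to an error $K\delta^r$, the function $\int_0^1w(x,t)\,dt$ is a sum of at most $K\delta^{-e_p}$ terms
$$\mathbf 1_E(x)\,(b(x)-a(x))\,w(x,u_\nu(x))\int_0^1\ell_\nu .$$
These terms are bounded and belong to one definable family. In total there are at most $K\beta^\eta$ of them, and the total error is at most $K\beta^{-A}$.

(c) Rescale so that $0\le u\le1$, and let $\mu(x)=\max_{x'}u(x,x')$. By (a) and (b),
$$V(x,t)=\int(u(x,x')-t)_+\,dx',\qquad t\in[0,1],$$
is tame. It vanishes for $t\ge\mu(x)$. For $t<\mu(x)$, integrating near a maximizer gives $V(x,t)\ge K^{-1}\beta^{-db}(\mu(x)-t)^{d+1}$. Hence the tame function
$$\int_0^1\min\{1,\beta^{db+(d+1)A}V(x,t)\}\,dt$$
is uniformly within $K\beta^{-A}$ of $\mu$. Since $A$ is arbitrary, $\mu$ is tame. ∎

## Appendix C: Lower Bound for Masked Networks

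### C.1 Proof Sketch

We first run the network on an idealized context of pure noise. Its keys and values are tame, so on some cube they are nearly polynomial in the last coordinate. Because of the mask, this cube does not depend on the query. We place a ripple there whose frequency slightly exceeds $\beta^{1/2}$. Every head averages the ripple down to an arbitrarily high power of $1/\beta$, which $L$ layers of amplification cannot restore.

### C.2 Full Proof

Define the *reference network* by replacing the sum over examples in (ATTN) with integration against $nP_0$. Registers and the query keep weight one. At each layer, the state of an example is a deterministic function of its input $(x,y)$. The state of a register is a constant, and that of the query is a function of its location. Call the reference prediction $T^*(x)$.

Fix a head. Write $k(x,y)$ and $v(x,y)$ for the reference keys and values of examples. For a query vector $q$ with $|q|\le C$, put
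$$\mu(q)=\max_{x,y}\langle q,k(x,y)\rangle,\qquad F_q(x,y)=e^{\beta(\langle q,k(x,y)\rangle-\mu(q))}\,\big(1,v(x,y)\big).$$
Write $P_0F_q=(D,U)$. Let $j$ range over the visible tokens that are not examples, and put $\lambda_j=\langle q,k_j\rangle-\mu(q)$. The head output is
$$\Psi=\frac{U+n^{-1}\sum_je^{\beta\lambda_j}v_j}{D+n^{-1}\sum_je^{\beta\lambda_j}}.\tag{3}$$

By Lemma A.1, all reference keys and values are $C\beta^{L-1}$-Lipschitz in $x$. Integrating over a ball of radius $\beta^{-L}$ around a maximizer gives
$$D\ge 2c_0\beta^{-dL}\tag{4}$$
for a constant $c_0>0$. Consider the box on which $c_0\beta^{-dL}\le D\le1$ and the other arguments of $\Psi$ are bounded by $C$. Differentiating (3) shows that $\Psi$ is $C\beta^{2dL+1}$-Lipschitz on this box, uniformly in $n$.

**Lemma C.1.** *All reference states, query vectors, keys and values are tame functions of $x$. This holds for examples with either label and for the query.*

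*Proof.* The inputs are tame, and register states are bounded indexed constants. Restricted to a bounded box, a token-wise map is definable jointly in its argument and $\theta$. By Lemma B.5(a), it preserves tameness.

Suppose the states entering a layer are tame. Then $\langle q(x),k(x',y)\rangle$ is tame in $(x,x')$ for each $y$. Parts (c) and (a) of Lemma B.5 show that $\mu(q(x))$ is tame. The map $t\mapsto e^{\beta\min(t,0)}$ is bounded, $\beta$-Lipschitz and definable with parameter $\beta$, so $F_{q(x)}(x',y)$ is tame. Integrating out $x'$ by part (b) shows that $D$ and $U$ are tame. Finally, part (a) applies to (3), whose value is bounded by Lemma A.1. Induction over layers completes the proof. ∎

Write $x=(\bar x,x_d)$. For $d=1$, the space of $\bar x$ is a single point of measure one.

**Lemma C.2.** *For all $\eta>0$ and $A\ge2$, there are $r$ and $\beta_0$ with the following property. Let $\beta\ge\beta_0$, let $n$ and $\theta$ be arbitrary, and let $m\in[\beta^\eta,2\beta^\eta]$ be an integer. There are a grid cube $Q=\bar Q\times I$ of side $1/m$ and a set $Z\subset\bar Q$ of measure at most $\beta^{-A}$ such that the following holds for $\bar x\in\bar Q\setminus Z$. For every head and both labels, each coordinate of $k$ and $v$ is, as a function of $x_d\in I$, uniformly within $\beta^{-A}$ of a polynomial of degree less than $r$.*

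*Proof.* Put $\eta'=\eta/(4e_d)$, $A'=3A+\eta+L+1$ and $\delta=\beta^{-\eta'}/4$. By Lemma C.1, approximate the finitely many coordinates in question within $K\beta^{-A'}$ in $L^1$, using $N\le K\beta^{\eta'}$ summands. Apply Lemma B.2 to all the summands, with $(r-1)\eta'\ge A'$.

There are at most $K\beta^{\eta/2}$ bands, and together they have measure at least $\frac12$. By Lemma B.1(b), one of them contains a cube of side $\beta^{-\eta/2}/K$. For large $\beta$, it contains a grid cube $Q$ of side $1/m$.

By (2), each coordinate $w$ is within $K\beta^{-A'}$ in $L^1(Q)$ of a function $\tilde w$ that is a polynomial of degree less than $r$ in $x_d$. Rescale $I$ to $[-1,1]$. By Markov's inequality, outside a set $Z$ of measure at most $\beta^{-A}$, all the $L^1$ errors on the rescaled fiber are at most $\epsilon=K\beta^{A+\eta-A'}$.

On such a fiber, $\tilde w$ has bounded $L^1$ norm and bounded degree, so its derivative is bounded. Thus $w-\tilde w$ is $K\beta^L$-Lipschitz, and
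$$\sup|w-\tilde w|\le K\big(\epsilon+\sqrt{\beta^L\epsilon}\big)\le K\beta^{-A-1/2}.$$
This is at most $\beta^{-A}$ for large $\beta$. ∎

The next lemma extends the window radius $\beta^{-1/2}$ to every head.

**Lemma C.3.** *Let $Q$ be as in Lemma C.2, and let $g=g_{m,Q,\omega}$ with $\omega\ge\beta^{1/2+\eta}$. For large $\beta$, every head satisfies*
$$\sup_{|q|\le C}|P_gF_q-P_0F_q|\le K\beta^{1-A}.$$

*Proof.* The difference equals $\frac12\sum_{y=\pm1}y\int_Qg(x)F_q(x,y)\,dx$. Fibers over $Z$ contribute at most $C\beta^{-A}$.

Fix a label and any other fiber, with coordinate $u=\xi_d\in[-1,1]$. Let $\tilde k$ and $\tilde v$ be the approximating polynomials, and put
$$\psi(u)=\beta\big(\langle q,\tilde k(u)\rangle-\mu(q)\big)-1 .$$
For large $\beta$ we have $-C\beta\le\psi\le0$ on $[-1,1]$, and $F_q$ is within $C\beta^{1-A}$ of $e^{\psi+1}(1,\tilde v)$. Since the degrees are bounded, all derivatives of $\psi$ are at most $K\beta$ in absolute value, and all derivatives of $\tilde v$ have norm at most $K$.

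The first derivative obeys a better bound, by the argument of Glaeser (1963). For $|u|,|t|\le\frac12$,
$$0\ge\psi(u+t)\ge\psi(u)+t\psi'(u)-K\beta t^2 .$$
Choose $t$ with the sign of $\psi'(u)$ and $|t|=c\sqrt{|\psi(u)|/\beta}\le\frac12$. This gives
$$|\psi'(u)|\le K\sqrt{\beta|\psi(u)|}.$$
The bound also holds when $\psi(u)=0$, since $u$ is then an interior maximum.

Consequently $|\psi^{(j)}|\le K\beta^{j/2}(1+|\psi|)^{1/2}$ on $[-\frac12,\frac12]$ for every $j\ge1$. The factor $e^\psi$ absorbs any fixed power of $1+|\psi|$. The chain and product rules now give
$$\Big|\partial_u^j\big[\chi\,e^{\psi+1}(1,\tilde v)\big]\Big|\le K_j\,\beta^{j/2}.$$
Integrate by parts $j$ times against $\sin(\omega u)$. There are no boundary terms, because $\chi$ is supported in $|u|\le\frac12$. The integral is at most $K_j(\beta^{1/2}/\omega)^j\le K_j\beta^{-j\eta}$. Take $j\ge A/\eta$ and integrate over the fibers. ∎

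*Proof of Theorem 3.2(i).* Put $\eta=\min(\gamma,1)/(2d+5)$ and $A=2dL+L+4$. First suppose that $\beta\ge\beta_1$, a sufficiently large constant. Choose powers of two $m\in[\beta^\eta,2\beta^\eta]$ and $\omega\in[\beta^{1/2+\eta},2\beta^{1/2+\eta}]$. Let $g$ be the ripple of Lemma C.3. By (1),
$$\|g\|^2\ge c\beta^{-s-(d+4)\eta}\ge c\beta^{-2}.\tag{5}$$

**Sampling.** Draw the context from $P\in\{P_0,P_g\}$, and let $\hat P$ be its empirical law. The functions $F_q$ are deterministic, bounded by $C$, and $C\beta$-Lipschitz in $q$. If $d_k$ is the largest key dimension, the ball $|q|\le C$ has a $\beta^{-A}$-net with at most $C\beta^{Ad_k}$ points. At each net point, Chebyshev's inequality gives $|\hat PF_q-PF_q|\le\beta^{-A}$ except with probability $C\beta^{2A}/n$.

Suppose that $n\ge\beta^{A(d_k+2)+1}$. A union bound and Lemma C.3 show that, with probability at least $\frac12$, all heads satisfy
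$$\sup_{|q|\le C}|\hat PF_q-P_0F_q|\le K\beta^{1-A}.\tag{6}$$

**Propagation.** Assume (6). Let $\Delta_l$ be the largest difference between an actual state and the corresponding reference state after layer $l$, over all tokens and all query locations. Then $\Delta_0=0$.

In layer $l$, first replace the incoming states by their reference values. By Lemma A.1, this costs at most $C\beta\Delta_{l-1}$. Each head output is now (3) with $\hat PF_q$ in place of $P_0F_q$. By (4) and (6), both arguments lie in the box on which $\Psi$ is $C\beta^{2dL+1}$-Lipschitz. Hence
$$\Delta_l\le C\beta\Delta_{l-1}+K\beta^{2dL+2-A}.$$
Our choice of $A$, together with (5), gives $\Delta_L\le K\beta^{-2}\le\|g\|/4$.

**Comparison of the two tasks.** The function $T^*$ is the same for both tasks. It is at distance at least $\|g\|/2$ from one of the targets $0$ and $g$. On that task, the actual prediction is at distance at least $\|g\|/4$ from the target with probability at least $\frac12$. Its loss is therefore at least $\|g\|^2/32$.

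Both tasks have $\Pi$-mass at least $c\beta^{-d\eta}(\log\beta)^{-4}$. By (5),
$$\mathbb E_{P\sim\Pi}\,\mathcal L_n(T_{\theta,\beta},P)\ge K^{-1}\beta^{-s-(2d+5)\eta}\ge K^{-1}\beta^{-s-\gamma}.$$

**Small scales.** We may assume from the start that each map $q$ ends with an affine map. For $\beta<\beta_1$, multiply that affine map by $\beta/\beta_1$ and use the scale $\beta_1$. This preserves the predictor and the bound on the weights, so the result for $\beta_1$ applies. Adjusting $c_\gamma$ and $\kappa$ completes the proof. ∎

## Appendix D: Bounds for Open Networks

*Proof of Theorem 4.1(i).* Take a ripple $g$ with $m=2$, and put $G(x)=\int_0^{x_d}g(\bar x,t)\,dt$. Since $g$ is odd about the center of its cube in the last coordinate, $G(\bar x,1)=0$. Integration by parts gives $|G|\le Ca/\omega$.

Under $P_g$, the label is a fair sign independent of $\bar X$. Given $(\bar X,Y)$, the distribution function of $X_d$ is $t\mapsto t+YG(\bar X,t)$. Replacing $X_d$ by $X_d+YG(X)$ therefore turns a sample from $P_g$ into a sample from $P_0$. Couple the two contexts in this way, and use the same query.

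By Lemma A.1, the two predictions differ by at most $C\beta^La/\omega$. By (1), we can choose a power of two $\omega\le C\beta^L$ for which this is at most $\|g\|/2$. The triangle inequality then gives
$$\sqrt{\mathcal L_n(T_{\theta,\beta},P_0)}+\sqrt{\mathcal L_n(T_{\theta,\beta},P_g)}\ge\|g\|/2\ge c\beta^{-sL}.\qquad∎$$

*Proof of Theorem 4.1(ii).* The first layer has one head for each coordinate $b\le d$. Example $j$ uses the query vector $(X_{j,b},1)$. Keys and values depend on the type of token as follows.

| Token | Key | Value |
|---|---|---|
| query | $(1,\,1-x_b)$ | $1$ |
| register | $(0,1)$ | $-1$ |
| example | $(0,0)$ | $0$ |

These are polynomials in the input and the flags, so they are token-wise maps. With $t=X_{j,b}-x_b$, example $j$ receives
$$S(t)=\frac{e^{\beta t}-1}{e^{\beta t}+1+ne^{-\beta}}.$$
Since $ne^{-\beta}\le1$, the number $|S(t)|$ lies between $\frac12\tanh(\beta|t|/2)$ and $\tanh(\beta|t|/2)$. Thus
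$$\tfrac15\min(1,\beta|t|)\le|S(t)|\le\min(1,\beta|t|).$$

Layers $2,\dots,L-1$ use the same heads, with the previous output in place of $X_{j,b}$ and with key $(1,1)$ for the query. Each applies $S$ once more. By induction, example $j$ then stores numbers $w_{j,b}$ satisfying
$$5^{-(L-1)}\min(1,\beta^{L-1}|X_{j,b}-x_b|)\le|w_{j,b}|\le\min(1,\beta^{L-1}|X_{j,b}-x_b|).$$

The last layer has one head, with query vector $1$. Example $j$ has key $-5^{L-1}\sum_b|w_{j,b}|$ and value $Y_j$. The other two tokens have key $-1$ and value $0$, so their total unnormalized weight is $\rho=2e^{-\beta}\le2/n$.

Let $h=\beta^{-L}$. The unnormalized weight $W_j$ of example $j$ is at least $e^{-5^{L-1}d}$ when $|X_j-x|\le h$. In all cases,
$$W_j\le\exp\big(-\min\{\beta,\ |X_j-x|_\infty/h\}\big)\le\frac1n+e^{-|X_j-x|/(\sqrt d\,h)}.$$
Lemma A.2 gives the stated bound. None of the network's weights depends on $n$ or $\beta$. ∎
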